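# Dimensionality reduction: hardness of approximation beyond the phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_q$-distortion of an embedding is the $q$-th moment of its pairwise distortions. Bartal, Fandina and Neiman showed that for embeddings into $k$ dimensions this measure has a phase transition at $q=k$, and gave constant factor approximation algorithms below the transition. We prove polynomial lower bounds on approximation above it. All results are for fixed $k$ and $q$, and for $n$-point Euclidean inputs.

With uniform weights on the pairs, it is NP-hard to distinguish inputs with optimal $\ell_q$-distortion at most $1+n^{-c}$ from inputs that require at least $n^{c}$, where $c=c(k,q)>0$. This holds for $k\ge2$ and $q>q_k$, where $q_k=2k$ for even $k$ and $q_k<2k+2/k$ for odd $k$. If embeddings must be non-expansive, the same gap holds for every $q>k\ge 2$, and this range of $q$ is best possible. With arbitrary weights, approximation within $n^{\frac1{2k}-\frac1{2q}-\epsilon}$ is NP-hard for every $q>k$. We do not settle unrestricted embeddings with uniform weights for $k\le q\le q_k$.

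# 1 Introduction

Low dimensional embeddings are usually judged by an average of their errors over pairs of points. Averaging can also make a good embedding easier to find. The best worst case distortion in a fixed dimension is hard to approximate within a polynomial factor [13], whereas low moments of the distortion can be approximated within a constant [5]. This paper asks how high a moment one can take before this advantage is lost.

**Moments of distortion.** For an embedding $f$ of a finite metric space $X$ into $\ell_2^k$, let $expans_f(x,y)=\|f(x)-f(y)\|/d(x,y)$. Let $contr_f(x,y)$ be its reciprocal, and let $dist_f(x,y)$ be the larger of the two.

**Definition 1** ([1, 5]). *For a distribution $\Pi$ on the pairs of $X$, the quantities $\ell_q\text{-}dist^{(\Pi)}(f)$, $\ell_q\text{-}expans^{(\Pi)}(f)$, $\ell_q\text{-}contr^{(\Pi)}(f)$ and $REM_q^{(\Pi)}(f)$ are the $L_q(\Pi)$ norms of $dist_f$, $expans_f$, $contr_f$ and $dist_f-1$, respectively. We omit $\Pi$ when it is uniform.*

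**Approximation below the phase transition.** Bartal, Fandina and Neiman [5] proved that the Gaussian Johnson–Lindenstrauss (JL) transform has bounded $\ell_q$-distortion on Euclidean inputs when $q<k$. For $q>k$, a rescaling of it gives $O(n^{1/k-1/q})$. For general metrics, any $\Pi$ and $2\le q\le k-1$, they combined it with convex programming to approximate the optimum within $1+O\big(\frac1{\sqrt k}+\frac q{k-q}\big)$.

They also showed that some inputs need polynomial distortion when $q>k$. That does not limit approximation algorithms, which only have to do well on inputs that have a good embedding.

**Problem 1.** *For which $q>k$ can the optimal $\ell_q$-distortion in $k$ dimensions be approximated within a constant, or even within $n^{o(1)}$?*

**Hardness above the phase transition.** The table compares our lower bounds with the ratios that the JL transform achieves on Euclidean inputs, for fixed $k\ge2$ and $q$.

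| Setting | JL ratio, $q<k$ | JL ratio, $q>k$ | NP-hard ratio |
|---|---|---|---|
| Any $\Pi$ | $O(1)$ | $O(n^{\frac1k-\frac1q})$ | $n^{\frac1{2k}-\frac1{2q}-\epsilon}$ for $q>k$ |
| Uniform | $O(1)$ | $O(n^{\frac1k-\frac1q})$ | $n^{\Omega((q-q_k)/q^2)}$ for $q>q_k$ |
| Uniform, non-expansive | $O(\sqrt{\log n})$ | $O(n^{\frac2k-\frac2q}\sqrt{\log n})$ | $n^{\Omega((q-k)/q^2)}$ for $q>k$ |

In the first and third settings, polynomial hardness starts exactly at the phase transition. In both uniform settings it holds even for inputs whose optimum is $1+o(1)$.

**Related work.** The closest result is that of Matoušek and Sidiropoulos [13]. For $k\ge2$ they showed that worst case distortion is NP-hard to approximate within $n^{1/(22k-10)-\epsilon}$. A $\rho$-approximation for uniform $\ell_q$-distortion gives a $\rho^2n^{4/q}$-approximation for worst case distortion, so their theorem implies polynomial hardness for $q>88k-40$. For $k\ge3$ they also separate constant distortion from $n^{\Omega(1/k)}$, which transfers in the same way when $q/k$ is large enough. In the plane, our result lowers the requirement from $q>136$ to $q>4$.

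Bartal, Fandina and Larsen [4] proved tight bounds on the dimension needed for $\ell_q$-distortion $1+\epsilon$. These bounds concern existence rather than computation. Algorithms for stress and energy appear in [2, 3, 7], and [7] rules out an FPTAS for energy. Those objectives charge a bounded amount for a collapsed pair, unlike ours. Reductions from coloring were used for low rank matrix completion in [6].

Sampling a van Kampen–Flores complex to obtain distortion lower bounds is Matoušek's idea [11]. Puncturing such a complex forces two spheres to link, a device used by Freedman, Krushkal and Teichner [9] and turned into a clause gadget by Matoušek, Tancer and Wagner [14]. We use it to force one of two *proximity* constraints. This lets us work in every dimension $k\ge2$ with complexes of dimension only $\lceil k/2\rceil$.

Throughout, $k$ and a rational $q$ are fixed. Complete proofs are in the appendices.

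# 2 Weighted pairs: hardness for all $q>k$

**Theorem 1.** *Let $q>k\ge1$ and $\epsilon>0$. Given an $n$-point metric space $X$ and a distribution $\Pi$, it is NP-hard to approximate $\inf_{f:X\to\ell_2^k}\ell_q\text{-}dist^{(\Pi)}(f)$ within $n^{\frac1{2k}-\frac1{2q}-\epsilon}$. This holds even when $X$ is equilateral and $\Pi$ is uniform on a subset of the pairs.*

The exponent is half of that in the JL upper bound, for every $q>k$. The short proof, in Appendix B, combines the volume argument of [5] with the hardness of graph coloring. It relies on giving some pairs weight zero, so uniform weights need a different approach.

# 3 Uniform weights: hardness for nearly isometric instances

Let
$$q_k=2k\quad(k\text{ even}),\qquad q_k=\tfrac12\big(3k+\sqrt{k^2+8}\big)\quad(k\text{ odd}).$$
Our main result is the following.

**Theorem 2.** *Let $k\ge2$, $q>q_k$ and $c=\frac{q-q_k}{108q^2}$. Given an $n$-point Euclidean set $X$, it is NP-hard to distinguish between these cases:*

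1. *Some $f:X\to\ell_2^k$ has $REM_q(f)\le n^{-c}$, and hence $\ell_q\text{-}dist(f)\le1+n^{-c}$.*
2. *Every $f:X\to\ell_2^k$ has $\ell_q\text{-}dist(f)\ge n^{c}$, and hence $REM_q(f)\ge n^c-1$.*

In this range it is therefore NP-hard to achieve $\Phi(OPT)\cdot n^{o(1)}$ for either measure, for any increasing function $\Phi$. In particular, the guarantee $O(OPT)+O(\sqrt{q/k})$ for $REM_q$ in [5] does not extend to it.

The idea is easiest to see in the plane. Sample the edges of $K_5$ finely, and cut two gaps in one edge. Choose the metric so that each gap is tiny, and so is the triangle disjoint from that edge. When $q>4$, a crossing of two disjoint edges is expensive. The only way to avoid one is to pass the triangle through a gap. So the triangle must be placed next to one of the gaps, although the metric puts it far from both.

Such choices encode satisfiability. If the formula is unsatisfiable, they force together two distant clusters that contain almost all the points. If it is satisfiable, every badly distorted pair involves a gadget point, and there are too few such pairs to matter.

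## 3.1 Phase transition: non-expansive embeddings

Dividing the JL transform by $O(\sqrt{\log n})$ makes it non-expansive with high probability. The contraction estimates in [5, full version, Lemmas 43 and 53] then give the last row of the table, and a polylogarithmic bound at $q=k$. This range cannot be extended.

**Theorem 3.** *Let $q>k\ge2$ and $c=\frac{q-k}{108q^2}$. The two cases of Theorem 2 are NP-hard to distinguish when $f$ is required to be non-expansive in both.*

For $k<q\le2k$, this exponent is within an absolute constant factor of the JL exponent $2/k-2/q$. Theorems 2 and 3 are proved together in Appendices C and D.

# 4 Discussion

For arbitrary weights, and for non-expansive embeddings with uniform weights, the phase transition of [5] is also a computational one. For unrestricted embeddings with uniform weights, we have not decided the range $k\le q\le q_k$.

For even $k$, the threshold $2k$ is a real limit on arguments that charge for a crossing. Sample two unit discs of dimension $k/2$, at mutual distance about $1$, by fine grids that miss their centers. Place them in complementary coordinate subspaces of $\mathbb R^k$ and apply $w\mapsto w/\sqrt{\|w\|}$. Pairs whose larger norm was about $\rho$ form an $O(\rho^k)$ fraction of all pairs and have distortion $O(\rho^{-1/2})$. Summing over dyadic $\rho$ shows that the $\ell_q$-distortion is bounded for $q<2k$, however fine the grids. It would be interesting to know whether an $n^{o(1)}$-approximation exists throughout $k<q<2k$.

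# A Preliminaries

In the appendices, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the fixed parameters. The product $\ell_p\text{-}expans(f)\cdot\ell_q\text{-}contr(f)$ does not change when $f$ is rescaled. For any weights,
$$\ell_q\text{-}dist(f)^2\ \ge\ \ell_q\text{-}expans(f)\cdot\ell_q\text{-}contr(f).\tag{1}$$

We use two published results.

**Fact A.1** ([8, 15]). *For every $\gamma>0$, it is NP-hard to distinguish $n$-vertex graphs of chromatic number at most $n^\gamma$ from those of independence number at most $n^\gamma$.*

**Fact A.2** (a case of Sarkaria's generalization of the van Kampen–Flores theorem [12, Theorem 5.8.2]). *Let $K$ be a simplicial complex on $k+3$ vertices in which no two non-faces are disjoint. Every continuous map $|K|\to\mathbb R^k$ identifies two points that lie in disjoint faces.*

A *choice system* consists of a set $V$ of variables, including two anchors $\mathsf T$ and $\mathsf F$, and a list of triples $(v_0,v_1,v_2)$ of variables. It is *satisfiable* if some $\beta:V\to\{0,1\}$ has $\beta(\mathsf T)=1$, $\beta(\mathsf F)=0$, and $\beta(v_0)\in\{\beta(v_1),\beta(v_2)\}$ for every triple.

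**Lemma 4.** *Satisfiability of choice systems is NP-hard.*

*Proof.* Reduce from 3SAT, with one variable for each literal. The triples $(\mathsf T,x,\bar x)$ and $(\mathsf F,x,\bar x)$ force opposite literals to take opposite values. For a clause $l_1\vee l_2\vee l_3$, add a new variable $z$ and the triples $(\mathsf T,l_1,z)$ and $(z,l_2,l_3)$. A value of $z$ satisfying both exists exactly when the clause is true. $\square$

# B Weighted pairs

*Proof of Theorem 1.* Take a graph from Fact A.1, with $\gamma$ small. Give its vertices the equilateral metric, and let $\Pi$ be uniform on its edges.

Suppose the graph has a proper coloring with at most $n^\gamma$ colors. Send color $i$ to the point $i$ on a line, and perturb slightly to make the map injective. Every edge has distortion at most $2n^\gamma$.

Suppose instead that the independence number is at most $n^\gamma$. Scale an arbitrary embedding $f$ so that $\ell_q\text{-}expans^{(\Pi)}(f)=1$. By Turán's theorem the average degree is at least $n^{1-\gamma}/2$. By Markov's inequality, at least half of the edges have image length at most $2$. So some set $U$ of at least $n^{1-\gamma}/4$ vertices is mapped into a cube of side $4$.

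Divide this cube into $m^k$ equal cubes, where $m=\lfloor(|U|/(2n^\gamma))^{1/k}\rfloor$. Keep the edges within $U$ whose endpoints fall in the same small cube. The resulting graph has independence number at most $m^kn^\gamma\le|U|/2$. Deleting one endpoint of each edge leaves an independent set, so at least $|U|/2$ edges were kept. Each has image length at most $4\sqrt k/m$. Hence
$$\ell_q\text{-}contr^{(\Pi)}(f)=\Omega\big((|U|/n^2)^{1/q}\,m\big)=\Omega\big(n^{1/k-1/q-3\gamma}\big).$$
By (1), the optima in the two cases differ by a factor $\Omega(n^{\frac1{2k}-\frac1{2q}-\frac52\gamma})$. Take $\gamma\le\epsilon/3$. $\square$

# C A gadget that forces a choice

From now on, $k\ge2$, $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$.

**Lemma 5.** *There is a polyhedron $G$ in the standard simplex of $\mathbb R^{k+3}$, which is a finite union of closed simplices of dimension $a$ or $b$, called cells. It has disjoint nonempty subsets $P_0,P_1,P_2$, called ports, each a union of cells, such that:*

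1. *For $j=1,2$ there is a bi-Lipschitz embedding $h_j:G\to\mathbb R^k$ whose first coordinate exceeds $1$ on $P_j$ and is negative on the other two ports.*
2. *Every continuous $\bar f:G\to\mathbb R^k$ satisfies at least one of the following:*
   - *(a) $\bar f(P_0)$ meets the convex hull of $\bar f(P_j)$ for some $j\in\{1,2\}$.*
   - *(b) $\bar f(u)=\bar f(u')$ for two points with disjoint supports, where $u'$ lies in a cell of dimension $b$.*

*Proof.* **The complex.** On the vertex set $\{0,\dots,k+2\}$, put
$$\tau=\{0,\dots,b\},\qquad\sigma=\{b+2,\dots,k+2\}.$$
Let $K$ contain all sets of size at most $b+1$. If $k$ is odd, add one set from each complementary pair of $(b+2)$-sets, always choosing a set that does not contain $\tau$.

Exactly one of any set and its complement is a face, so Fact A.2 applies. The complex has dimension $a$, and $\tau$ is a maximal face. Every $(a+1)$-set disjoint from $\tau$ is also a maximal face, and $\sigma$ is such a set. Realize $K$ in the standard simplex, and let $P_0$ be the union of the faces disjoint from $\tau$.

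**A map with one double point.** Put $S=\binom{k+2}2$ and
$$w=(-S,1,2,\dots,k+1,0),\qquad w'=(0,k+1,k,\dots,1,-S).$$
Let $h$ be an affine map from the hyperplane $\sum_iu_i=1$ onto $\mathbb R^k$ whose linear part has kernel spanned by $w,w'$.

Suppose $h(u)=h(u')$ for distinct $u,u'\in|K|$. Write $u-u'=sw+s'w'$. The positive and negative supports of this vector are faces. If $ss'\ge0$, the $k+1$ middle entries have the same strict sign, which is impossible because $k+1>a+1$. After exchanging $u,u'$ if necessary, we thus have $s>0>s'$.

Now the first entry is negative, the last is positive, and the middle entries strictly increase. So the negative support is a prefix, the positive support is a suffix, and together they have at least $k+2$ elements. A prefix that is a face has at most $b+1$ elements, and any face has at most $a+1$. The supports must therefore be $\tau$ and $\sigma$, and the vanishing of entry $b+1$ determines $s/s'$.

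Since $\tau$ and $\sigma$ are maximal, they are the supports of $u'$ and $u$. This determines both points. Conversely, this value of $s/s'$ does give a double point. Hence there is a point $z$ in the relative interior of $\tau$ such that $h$ is injective on $|K|\setminus\{z\}$ and $h(z)\in h(P_0)$.

**The ports.** Fix distinct points $z_1,z_2$ in the relative interior of $\tau$. Let $\pi_j$ be a piecewise linear homeomorphism of $|K|$ that sends $z_{3-j}$ to $z$ and is the identity outside the relative interior of $\tau$. It is obtained by coning over $\partial\tau$. The map $h\pi_j$ is injective off $z_{3-j}$, and $h\pi_j(z_j)\notin h(P_0)$.

Since $a<k$, there are points outside $h(|K|)$ arbitrarily close to $h\pi_j(z_j)$. Inversion in the unit sphere about such a point sends $h\pi_j(z_j)$ arbitrarily far away, while the image of $h(P_0)$ stays bounded. Compose $h\pi_j$ with such an inversion and a rigid motion. This gives a map $h_j$ whose first coordinate exceeds $1$ at $z_j$ and is negative on $P_0\cup\{z_{3-j}\}$.

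Choose disjoint closed $b$-simplices $D'_1,D'_2$ around $z_1,z_2$, inside the relative interior of $\tau$, on which these inequalities persist. Choose a smaller open simplex $D_j\ni z_j$ whose closure is interior to $D_j'$. Put
$$G=|K|\setminus(D_1\cup D_2),\qquad P_j=D_j'\setminus D_j.$$
The cells are the $a$-faces and $b$-faces other than $\tau$, together with the $b$-simplices of a triangulation of $\tau\cap G$ compatible with $P_1,P_2$.

An injective piecewise linear map on a compact polyhedron is bi-Lipschitz. So is an inversion on a compact set that misses its center. This proves item 1.

**The obstruction.** Extend $\bar f$ over each $D_j$ by coning, with values in the convex hull of $\bar f(P_j)$. Fact A.2 gives two points in disjoint faces with the same image. If one lies in $D_j$, its face is $\tau$, so the other lies in $P_0$ and (a) holds. Otherwise both lie in $G$. The two faces are not complementary, so they have at most $k+2$ vertices in total. One of them therefore has dimension at most $b$, and (b) holds. $\square$

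# D Uniform weights

Theorems 2 and 3 follow from one reduction, applied with two different norms of the expansion.

**Theorem 6.** *Let $p\in\{q,\infty\}$ satisfy $p>2a$, and suppose that*
$$\kappa:=\frac a{1-2a/p}+\frac b{1-2b/p}<q.$$
*Put $c=\frac{q-\kappa}{108q^2}$. From a choice system one can compute in polynomial time an $n$-point Euclidean set $X$ such that:*

1. *If the system is satisfiable, some $f:X\to\ell_2^k$ has $REM_q(f)\le n^{-2c}$. For $p=\infty$, it can be taken non-expansive.*
2. *Otherwise, every $f:X\to\ell_2^k$ has $\ell_p\text{-}expans(f)\cdot\ell_q\text{-}contr(f)\ge n^{2c}$.*

## D.1 The construction

Let the system have $N$ triples. We may assume that every variable occurs in a triple and, by repeating triples, that $N$ is large. Set
$$R=N^5,\qquad\mu=R^{-4q},\qquad\eta_1=\mu^{1/p}/R,\qquad\eta_2=\mu^{2/p}/R.$$
Let $M$ be the smallest power of $2^{ab}$ for which
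$$t:=M^{2/p-1/a}\le R^{-27q/(q-\kappa)}.\tag{2}$$
We round $\mu,\eta_1,\eta_2$ down to powers of two, which affects only constants.

**Samples.** Parametrize each cell of dimension $d$ by a fixed piecewise linear homeomorphism from $[0,1]^d$. Divide the cube into $M$ dyadic cubes of side $M^{-1/d}$. The images of their centers are the *samples* of that cell.

For $j=1,2$, let $\phi_j$ be the first coordinate of $h_j$, truncated to $[0,1]$. This is a Lipschitz function, equal to $1$ on $P_j$ and to $0$ on the other ports.

**Points.** We work in $\mathbb R^V\oplus\mathbb R\oplus(\mathbb R^{k+3})^N$. In the first summand put $y_{\mathsf F}=0$, $y_{\mathsf T}=e_{\mathsf T}$, and $y_v=Re_v$ for the other variables. If the $g$-th triple is $(v_0,v_1,v_2)$, define for $u\in G$
$$\iota_g(u)=\Big(y_{v_0}+\sum_{j=1}^2\phi_j(u)(y_{v_j}-y_{v_0})\Big)\oplus\eta_1\oplus\eta_2u^{(g)}.$$
Here $u^{(g)}$ equals $u$ in the $g$-th block and is zero in the others. The set $X$ has two kinds of points:

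- The *light* points are $\iota_g(u)$, over all $g$ and all samples $u$. Those that come from a cell in $P_j$ are *attached* to $v_j$. Their first component is $y_{v_j}$.
- For each anchor $v$, the *heavy* set $X_v$ consists of $M/\mu$ equally spaced points between $y_v$ and $y_v+\eta_2e_{\mathsf T}$, in the first summand.

The fixed objects of Lemma 5 and the parametrizations can be chosen rational, so $X$ has rational coordinates. We will use the following distance bounds.

- **(D1)** $\eta_2\|u-u'\|\le\|\iota_g(u)-\iota_g(u')\|\le O(R)\|u-u'\|$, with equality on the left within a port.
- **(D2)** Light points from different triples are at distance $\Omega(\eta_2)$. A light point and a heavy point are at distance at least $\eta_1$. The diameter of $X$ is $O(R)$.
- **(D3)** Points attached to the same variable are within $2\eta_2$ of each other. Points attached to an anchor $v$ are within $3\eta_1$ of every point of $X_v$.

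There are $O(NM)$ light points, so $2M/\mu\le n\le3M/\mu$. Since $(1/a-2/p)^{-1}\le\kappa$, the choice of $M$ gives $M=O(R^{27q\kappa/(q-\kappa)})$. For large $N$ we obtain
$$n\le R^{27q^2/(q-\kappa)},\qquad\text{that is,}\qquad R\ge n^{4c}.\tag{3}$$
In particular, the construction takes polynomial time.

## D.2 Satisfiable systems

Let $\beta$ be a satisfying assignment. Let $\Lambda$ be the linear functional that satisfies $\Lambda(y_v)=\beta(v)$ and vanishes on the orthogonal complement of these vectors. Then $\|\Lambda\|\le1+O(N/R^2)$.

In the $g$-th triple, at most one $j\in\{1,2\}$ has $\beta(v_j)\ne\beta(v_0)$. If there is one, put $j_g=j$ and $s_g=\beta(v_j)-\beta(v_0)$. Otherwise put $j_g=s_g=1$.

Let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors of $\mathbb R^k$, and let $C_0=1+2\max_{j,u}\|h_j(u)\|$. Define $f(x)=\Lambda(x)\mathbf e_1+\psi(x)$, where $\psi=0$ on heavy points and
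$$\psi(\iota_g(u))=R^{-2}\big(s_gh_{j_g}(u)+C_0\,g\,\mathbf e_2\big).$$
The map $f$ is an isometry on the heavy points.

**Contraction.** On the points of the $g$-th triple, $\Lambda$ is either constant or equal to $\beta(v_0)+s_g\phi_{j_g}$. The function $\phi_{j_g}$ is a nondecreasing function of the first coordinate of $h_{j_g}$. So the increments of $\Lambda$ and of the first coordinate of $\psi$ never have opposite signs, and
$$\|f(\iota_g(u))-f(\iota_g(u'))\|\ge R^{-2}\|h_{j_g}(u)-h_{j_g}(u')\|=\Omega(R^{-2}\|u-u'\|).$$
The second coordinate separates different triples from each other, and from the heavy points, by at least $R^{-2}$. By (D1) and (D2), every pair has contraction $O(R^3)$.

**Expansion.** We have $\|\psi\|=O(N/R^2)$, and $\psi\circ\iota_g$ is $O(R^{-2})$-Lipschitz. By (D1) and (D2), a pair with exactly $i\in\{1,2\}$ light points has expansion at most
$$\|\Lambda\|+O\Big(\frac N{R^2\eta_i}\Big)=1+O\Big(\frac NR\,\mu^{-i/p}\Big).\tag{4}$$

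Such pairs form an $O((N\mu)^i)$ fraction of all pairs. Using $p\ge q>2$ and $\mu^{1/q}=O(R^{-4})$, we get
$$REM_q(f)=O\bigg(\sum_{i=1}^2(N\mu)^{i/q}\Big(R^3+\frac NR\,\mu^{-i/p}\Big)\bigg)=O(N^2/R).$$

For $p=\infty$, (4) shows that dividing $f$ by $1+O(N/R)$ makes it non-expansive. This keeps $REM_q(f)=O(N^2/R)$. For large $N$ the bound is at most $R^{-1/2}\le n^{-2c}$, by (3). This proves item 1.

## D.3 Unsatisfiable systems

Scale $f$ so that $\ell_p\text{-}expans(f)=1$. We show that $\ell_q\text{-}contr(f)=\Omega(R/N)$. For large $N$ this is at least $R^{1/2}\ge n^{2c}$, as required.

Let $A,A'\subseteq X$, and suppose that every point of $A$ is within $\rho$ of every point of $A'$. Hölder's inequality gives
$$\frac1{|A||A'|}\sum_{x\in A,\,x'\in A'}\|f(x)-f(x')\|\le\rho\Big(\frac{n^2}{|A||A'|}\Big)^{1/p}.\tag{5}$$
Write $f_g=f\circ\iota_g$ on the samples. The next claim is a discrete version of the chaining argument in [10].

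**Claim 7.** *Suppose $\iota_g$ is $\lambda$-Lipschitz on a cell of dimension $d$. The samples of a dyadic cube of side $\theta\ge M^{-1/d}$ in this cell have an $f_g$-image of diameter $O(\lambda\mu^{-2/p}\theta^{1-2d/p})$.*

*Proof.* A dyadic cube of side $\vartheta$ has $M\vartheta^d$ samples, and their images under $\iota_g$ have diameter $O(\lambda\vartheta)$. By (5), the averages of $f_g$ on this cube and on any of its children differ by $O(\lambda\mu^{-2/p}\vartheta^{1-2d/p})$. Sum along the chain of cubes from side $\theta$ down to a single sample. The terms decrease geometrically, because $p>2d$. $\square$

**Claim 8.** *For each variable $v$ there is $w_v\in\mathbb R^k$ such that all points attached to $v$ are mapped within $O(1/R)$ of $w_v$. If $v$ is an anchor, so are at least half of the points of $X_v$.*

*Proof.* On a cell in a port, Claim 7 applies with $\lambda=\eta_2$ and $\theta=1$. So the image of its samples has diameter $O(\eta_2\mu^{-2/p})=O(1/R)$. Now take two cells attached to $v$, possibly from different triples. By (D3) and (5), the average distance between their images is $O(\eta_2\mu^{-2/p})=O(1/R)$. This proves the first assertion.

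For an anchor, apply (5) to $X_v$ and the samples of one attached cell. The average image distance is $O(\eta_1\mu^{-1/p})=O(1/R)$. Markov's inequality gives the second assertion. $\square$

**A continuous map for each triple.** Put $\delta=M^{-1/a}$ and $H=R\mu^{-2/p}$. Fix a constant $C_1$ such that every smallest dyadic cube of every cell has diameter less than $C_1\delta$ in $G$. Define $\bar f_g(u)$ to be the weighted average of $f_g(x)$ over the samples $x$, with weights $\max\{0,C_1\delta-\|u-x\|\}$. The weights are never all zero, so $\bar f_g$ is continuous on $G$.

Every pair has expansion at most $n^{2/p}$. Hence, by (D1), each sample $x$ within $C_1\delta$ of $u$ satisfies
$$\|\bar f_g(u)-f_g(x)\|=O(n^{2/p}R\delta)=O(Ht).\tag{6}$$
We now apply item 2 of Lemma 5 to each $\bar f_g$.

**Case 1: alternative (b) holds for some $g$.** Let $u,u'$ be the two points it gives, and let $x$ be a sample within $C_1\delta$ of $u$. Let $\theta$ be the smallest power of $1/2$ with $\theta^{1-2b/p}\ge t$. Then $\theta^{1-2b/p}\le2t$. Also $\theta\ge M^{-1/b}$, because $t\ge M^{2/p-1/b}$.

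In a cell of dimension $b$, take a dyadic cube of side $\theta$ that contains $u'$. One of its samples is within $C_1\delta$ of $u'$. Use (6) at $u$ and at $u'$, and Claim 7 with $\lambda=O(R)$. Since $\bar f_g(u)=\bar f_g(u')$, every sample $x'$ of this cube satisfies
$$\|f_g(x)-f_g(x')\|=O(Ht).$$

The points $u,u'$ have disjoint supports in the standard simplex, so $\|u-u'\|=\Omega(1)$. As $\theta$ and $\delta$ tend to zero when $N$ grows, (D1) gives $\|\iota_g(x)-\iota_g(x')\|=\Omega(\eta_2)$.

Since $M^{-1}=t^{a/(1-2a/p)}$, the number of these samples $x'$ is
$$M\theta^b\ge Mt^{b/(1-2b/p)}=M^2t^\kappa.$$
These pairs alone give, by (2) and $p\ge q$,
$$\ell_q\text{-}contr(f)=\Omega\bigg(\Big(\frac{M^2t^\kappa}{n^2}\Big)^{1/q}\frac{\eta_2}{Ht}\bigg)=\Omega\big(\mu^{2/q+4/p}R^{-2}\,t^{\kappa/q-1}\big)=\Omega(R^{-24}R^{-2}R^{27})=\Omega(R).$$

**Case 2: alternative (a) holds for every $g$.** By (2), $Ht=O(1/R)$. Each port is a union of cells. So Claim 8 and (6) place $\bar f_g(P_j)$, and therefore its convex hull, in a ball of radius $O(1/R)$ about $w_{v_j}$. Thus every triple has an index $j\in\{1,2\}$ with
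$$\|w_{v_0}-w_{v_j}\|=O(1/R).$$

Form a graph on $V$ by adding one such edge $v_0v_j$ for each triple. The two anchors lie in the same component. Otherwise, assigning $1$ to the component of $\mathsf T$ and $0$ elsewhere would satisfy the system. The graph has at most $N$ edges, so $\|w_{\mathsf T}-w_{\mathsf F}\|=O(N/R)$.

By Claim 8, at least a quarter of the pairs in $X_{\mathsf T}\times X_{\mathsf F}$ have image distance $O(N/R)$. They form a constant fraction of all pairs, and their original distances are at least $1/2$. Hence $\ell_q\text{-}contr(f)=\Omega(R/N)$. This completes the proof of Theorem 6. $\square$

## D.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $p=q$, and note that $q>q_k>2a$. Then
$$1-\frac\kappa q=1-\frac a{q-2a}-\frac b{q-2b}=\frac{q^2-3kq+8ab}{(q-2a)(q-2b)}.$$
The roots of the numerator are $q_k$ and $3k-q_k\le k$. The denominator is positive and at most $(q-k)^2$. Therefore
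$$q-\kappa\ge\frac{q(q-q_k)}{q-k}\ge q-q_k>0.$$
The theorem follows from Lemma 4, Theorem 6 and (1), together with $\ell_q\text{-}dist(f)\le1+REM_q(f)$. $\square$

*Proof of Theorem 3.* Take $p=\infty$, so that $\kappa=k$. A non-expansive embedding has $\ell_\infty\text{-}expans(f)\le1$ and $\ell_q\text{-}dist(f)=\ell_q\text{-}contr(f)$. The theorem follows from Lemma 4 and Theorem 6. $\square$
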